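# Simultaneous trend and cluster detection under arbitrary stationary Gaussian spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial clustering of temporal curves is meant to let many short records compensate for the lack of long ones. Whether it can is unclear when the errors are spatially correlated, because such errors form regions of their own. We study $n$ stations on a square grid with $T$ observations each. The errors are Gaussian and stationary in space. A bound $\sigma^2$ on the covariance of a single record is known, and the covariance is otherwise arbitrary. The mean curves form a bounded number of clusters of any shape, with $s$ boundary edges, and at least two thirds of the stations have no trend. Let $\Delta$ be the separation of the clusters and trends, put $\kappa=T\Delta^2\log n/\sigma^2$, and fix the spline dimension.

For $8\sqrt n\le s\le n^{1-\beta}$ and $1\le\kappa\le c\log^2n$, we prove that the minimax number of misclassified stations is of order $s\,n^{\Theta(1/\sqrt\kappa)}$. Clusters and trends can therefore be recovered consistently with $T$ fixed and no mixing condition. For the same $s$ and without separation, the minimax mean squared error of the trends is of order $\sigma^2/(T\log n)$. When $s$ is of order $\sqrt n$ and the cluster curves are collinear, as they are for two clusters, consistent recovery has a sharp threshold at $\kappa=4\pi^2$. An $O(n\log n)$ algorithm attains it.

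**KEYWORDS** Hilbert transform, minimax rate, spatial cluster detection, spatial dependence, temporal trend detection

## 1 | INTRODUCTION

Monitoring networks in climatology, hydrology and epidemiology typically have many stations and short records. Analysts want to know which stations show a temporal trend and which stations behave alike. Both questions concern the model

$$y(v,t)=g(v,t)+\epsilon(v,t),\qquad t=1,\dots,T,\tag{1}$$

where $v$ ranges over $n$ stations. A station has a trend if $g(v,\cdot)$ is not constant, and a cluster is a set of stations sharing one curve.

The motivation comes from Wang and Zhang (2024), who analysed 20 years of precipitation at 660 stations. Separate tests found 53 trends, of which one survived Bonferroni's correction. To share information between stations, they proposed Scanner, which combines sparsity of the trends with fusion along a spanning tree. Their conditions leave the spatial dependence of the errors unspecified. Their theory, however, keeps $n$ fixed, lets $T\to\infty$, and gives the rate of a single station. It leaves open whether more stations can replace more years when the spatial dependence is unknown.

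Related results answer this question only for restricted errors. Tree-based fusion was developed by Li and Sang (2019) and Zhang et al. (2024). Minimax theory for clusters on graphs is available under independence (Arias-Castro et al., 2011; Fan & Guan, 2018). Bonnerjee et al. (2026) localize anomalous patches under conditions on the dependence. Keshavarz et al. (2018) detect one jump in a Gaussian process on a line, using a known or estimated covariance with a regular spectral density. Müller and Watson (2022) treat inference on a mean under weak correlation and under a restricted class of strong correlations. Without such restrictions, mean structure and correlation are commonly regarded as confounded (Cressie, 1993). Averaging within a cluster is then useless in the worst case, since all its stations may share the same error.

We show that the two can nevertheless be separated for every stationary Gaussian covariance. The information lies at the cluster boundaries. The Hilbert transform of a jump grows logarithmically with the resolution, whereas the transform never increases the variance of a stationary field. The jumps determine the curves up to one common curve, and the trend-free majority determines the trend of that curve. Neither clustering nor sparsity suffices alone.

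For two clusters, a boundary of length $s=8\sqrt n$ and a fixed spline dimension, the results are as follows.

| $\kappa=T\Delta^2\log n/\sigma^2$ | Minimax number of misclassified stations |
|---|---|
| $\kappa<4\pi^2$ | order $n$ |
| $\kappa>4\pi^2$ | $o(n)$ |
| $1\le\kappa\le c\log^2n$ | order $s\,n^{\Theta(1/\sqrt\kappa)}$ |
| $\kappa\ge C\log^2 n$ | zero |

At fixed $T$ and $\Delta$, the count is $s\exp\{\Theta(\sqrt{\log n})\}$, which is the boundary length up to a factor $n^{o(1)}$. To our knowledge, even consistency was not known for this class of errors.

Several tools are classical. Finding jumps through conjugate sums goes back to Lukács (1920); see also Gelb and Tadmor (1999). Our main deterministic inequality is related to the identity of Stein and Weiss (1959), and its proof follows the potential-theoretic methods of Pichorides (1972) and Davis (1974). The least favourable noise spectrum for a known signal comes from robust detection theory (Zetterberg, 1962). The sharp lower bound uses multiplicative chaos (Kahane & Peyrière, 1976; Kahane, 1985).

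Section 2 describes the model and two estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Supporting Information at the end.

## 2 | METHODOLOGY

### 2.1 | The model

The stations form the grid $V=\{1,\dots,L\}^2$, with $n=L^2\ge4$ and nearest-neighbour edges. A *line* is a row or a column. On a line, the edge between $u$ and $u+1$ is identified with the half-integer $u+\frac12$.

Equip $\mathbb R^T$ with the norm $\|a\|^2=T^{-1}\sum_ta(t)^2$, and let $\Pi$ subtract the time average. Let $\mathcal B\subset\mathbb R^T$ be a subspace of dimension $J$ with $\{0\}\ne\Pi\mathcal B\subset\mathcal B$. It may be a spline space, or $\mathbb R^T$ itself. Projecting (1) onto $\mathcal B$ gives

$$Y_v=\theta_v+Z_v .$$

The trend at $v$ is $\Pi\theta_v$, and the clusters are the level sets of $\theta$. A *jump* is an edge whose endpoints have different values.

Let $\mathcal F(K,s,\Delta)$ be the set of fields $\theta:V\to\mathcal B$ such that:

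1. $\theta$ takes at most $K$ values and has at most $s$ jumps;
2. $\Pi\theta_v=0$ for at least $2n/3$ stations;
3. distinct values are at least $\Delta$ apart, and every nonzero trend has norm at least $\Delta$.

The choice $\Delta=0$ imposes no separation. We write $\tau=\sigma/\sqrt T$, where $\sigma^2$ is the bound in condition (C1) below.

### 2.2 | Constrained estimation

For $R>0$ with $2R$ an integer, define the tapered Hilbert transform along a line by

$$H_Rh(x)=\sum_u\phi_R(u-x)\,h(u),\qquad \phi_R(d)=\frac{(1-|d|/R)_+}{\pi d},\qquad x\in\mathbb Z+\tfrac12 .$$

Here $h$ is extended by reflection about $\frac12$ and $L+\frac12$. Let $\|h\|_*$ be the largest of the numbers $\|h_v\|$ and $\|H_{L/2}h(x)\|$, over all stations $v$ and all edges $x$ of all lines. The first estimator is

$$\hat\theta\in\arg\min\big\{\text{number of jumps of }\vartheta:\ \vartheta\in\mathcal F(K,\infty,\Delta),\ \|Y-\vartheta\|_*\le M\big\},\tag{2}$$

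with $\hat\theta=0$ if no field is feasible. Minimizing the number of jumps under a residual constraint is familiar from Frick et al. (2014). The particular norm is what makes (2) valid for every stationary covariance.

### 2.3 | Computation

Problem (2) is combinatorial. For boundaries of length $O(\sqrt n)$, the following procedure is a fast alternative. It estimates the jumps and sums them along a spanning tree made of all rows and one random column. Put $\ell=\log L$ and $Q=\lceil\exp(\ell^{3/4})\rceil$, and take $L$ large enough that $R\ge1$ in Step 1.

**Algorithm 1.**

1. Draw $i$ uniformly from $\{1,\dots,\lfloor\ell^{1/5}\rfloor\}$ and set $R=\lfloor L/Q^{3i}\rfloor$.
2. On each line, mark $x\in[2R,L-2R]$ if $\|H_RY(x)\|>\lambda$ or $\|Y_{x+1/2}-Y_{x-1/2}\|>2\lambda$. Scan the marks in order, discarding any within $3R$ of a retained mark. Round each retained mark down to a multiple $z$ of $R$.
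3. For each such $z$, compute
$$\hat\jmath(z)=\sum_{3R<d\le RQ/2}\frac{Y_{z+d}-Y_{z-d}}{d}\Big/\sum_{3R<d\le RQ/2}\frac1d,$$
or zero if an index leaves the line. Set $\psi(u)=\sum_{z<u}\hat\jmath(z)$.
4. Draw a column $u_0$ uniformly and set
$$\tilde\theta(u,u')=\psi_{\text{row }u'}(u)-\psi_{\text{row }u'}(u_0)+\psi_{\text{column }u_0}(u').$$
5. Up to $K$ times, draw an unassigned station uniformly and form a cluster from the unassigned stations whose $\tilde\theta$ is within $\Delta/2$ of its own. Put any remaining stations in the last cluster.
6. Declare a trend at $v$ if $\Pi\tilde\theta_v$ is more than $\Delta/2$ from the coordinatewise median of $\Pi\tilde\theta$, computed in an orthonormal basis.

The sums in Steps 2 and 3 are convolutions. Given $Y$, the cost is therefore $O(n\log n)$ for fixed $J$ and $K$.

### 2.4 | Hyper-parameter selection

We take

$$M=C_0\tau\sqrt{J+\log n},\qquad \lambda=\tau\big(\sqrt{2\ell}+\ell^{1/4}+\sqrt J\big),$$

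where $C_0$ is a large absolute constant. Both estimators use $K$, $\Delta$ and $\sigma$. Neither uses $s$ or an estimate of the spatial covariance.

## 3 | THEORETICAL PROPERTIES

An estimator returns a partition and a trend label for each station. Its loss, $\mathrm{Err}$, is the smallest number of stations whose removal makes both agree with the truth. We write

$$\kappa=T\Delta^2\log n/\sigma^2 .$$

The positive constants $c$ and $C$ may change between occurrences. The conditions are as follows.

**(C1)** The field $\{\epsilon(v,\cdot)\}_{v\in\mathbb Z^2}$ is centred, Gaussian and stationary in $v$. The $T\times T$ covariance matrix of one station's errors has largest eigenvalue at most $\sigma^2$.

**(C2)** $\theta\in\mathcal F(K,s,\Delta)$.

Under (C1), the covariance may change with $n$, so both infill and increasing-domain designs are covered. It need not decay, be isotropic, separate in space and time, or have a spectral density. Condition (C2) does not require connected clusters, but all our lower bounds use connected ones.

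The first lemma says that stationary errors are small in the norm $\|\cdot\|_*$. The second says that a field with a gap in its values cannot be small in this norm unless one side of the gap is nearly empty.

**Lemma 1.** *Under (C1), $P(\|Z\|_*>M)\le1/n$.*

**Lemma 2.** *Let $h:V\to\mathbb R$ have at most $k$ jumps and no value in an open interval $(a,a+\delta)$. Then, for an absolute constant $C$,*

$$\min\big(\#\{h\le a\},\ \#\{h\ge a+\delta\}\big)\le2k\exp(C\|h\|_*/\delta).$$

Together they give a finite-sample guarantee.

**Theorem 1.** *Under (C1) and (C2), the estimator (2) has the following properties with probability at least $1-1/n$.*

1. *If $\Delta>0$, then $\mathrm{Err}\le16K^2s\exp(CK^2M/\Delta)$, with $C$ absolute. In particular, $\mathrm{Err}\le16K^2s\,n^{CK^2/\sqrt\kappa}$ when $J\le\log n$. If $\Delta>4M$, then $\mathrm{Err}=0$.*
2. *If $s\le n^{1-\beta}$ for some $\beta>0$, then for every $\Delta\ge0$,*
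$$\frac1n\sum_v\|\Pi\hat\theta_v-\Pi\theta_v\|^2\le C_{K,\beta}\,\frac{\sigma^2(J+\log n)}{T\log^2n}.$$

For bounded $K$, the first bound is optimal up to a constant factor and the constant in the exponent. The second is optimal up to a constant factor.

**Theorem 2.** *Fix $\beta\in(0,\frac12)$. There is $c>0$ such that the following hold for all large $n$, all $8\sqrt n\le s\le n^{1-\beta}$ and every estimator.*

1. *If $1\le\kappa\le c\log^2n$, then for some $\theta\in\mathcal F(2,s,\Delta)$ and some errors satisfying (C1),*
$$P\big(\mathrm{Err}\ge c\,s\,n^{c/\sqrt\kappa}\big)\ge\tfrac12 .$$
2. *For some $\theta\in\mathcal F(2,s,0)$ and some errors satisfying (C1), the mean squared error of the trends is at least $c\,\sigma^2(J+\log n)/(T\log^2n)$ with probability at least $c$.*

For fixed $J$, the whole network is thus worth about $\log n$ independent stations in the worst case.

The next result locates the point at which recovery becomes possible. Call $\theta$ *collinear* if its values lie on one affine line. This always holds for $K=2$. It also holds for any $K$ when $J=1$, as when linear slopes are clustered and the station intercepts are left arbitrary.

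**Theorem 3.** *Fix $K\ge2$, $J$ and $b\ge1$. Let $s=b\sqrt n$ and $n\to\infty$.*

1. *If $\liminf\kappa>4\pi^2$, then Algorithm 1 has $\mathrm{Err}/n\to0$ in probability, uniformly over (C1) and collinear $\theta\in\mathcal F(K,s,\Delta)$. The same holds without collinearity if $\liminf\kappa>4\pi^2(K-1)^2$.*
2. *If $\Delta>0$ and $\limsup\kappa<4\pi^2$, then there is $c>0$ such that, for all large $n$, every estimator has $P(\mathrm{Err}\ge n/10)\ge c$ for some $\theta\in\mathcal F(2,\sqrt n,\Delta)$ and some errors satisfying (C1).*

All the lower bounds hold even if the errors are independent over time and their covariance is known. Consistency also extends to irregularly placed stations.

**Corollary 1.** *Let the $n$ stations be independent and uniform on $[0,1]^2$, and fix $T$, $\sigma$ and $\Delta>0$. Let $\theta$ be a fixed field on the square that takes at most $K$ values, has the separation in Section 2.1, and is locally constant outside finitely many rectifiable curves. Suppose that it is trend-free on an area greater than $2/3$. Let the errors be independent of the locations and satisfy (C1) on $\mathbb R^2$, with a continuous covariance that may depend on $n$. Then some estimator has $\mathrm{Err}\le n^{1/2+o(1)}$ with probability tending to one.*

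**Remark 1.** At fixed $T$, $\sigma$ and $\Delta$, none of the following four assumptions can simply be dropped. Let $\mathbf e\in\Pi\mathcal B$ be a unit vector.

- *The trend-free majority.* With errors constant in space, distinguishing $\theta\equiv0$ from $\theta\equiv\Delta\mathbf e$ is a single-station problem.
- *The short boundary.* Take independent errors, and give the stations in a third of the map independent random labels. Each label is then wrong with probability bounded away from zero.
- *Stationarity.* Let $S$ be a quarter of the map and $Z=\tau\zeta1_S\mathbf e$, with $\zeta\sim N(0,1)$. Distinguishing $0$ from $\Delta1_S\mathbf e$ does not become easier as $n$ grows.
- *Gaussianity.* Let $a$ be the square wave of Section S5, and let $X$ be a uniform shift. Take $Z(u,u')=\zeta\Delta a(u-X)\mathbf e$, where $\zeta\in\{0,\pm1\}$ is independent of $X$, symmetric, and nonzero with a small fixed probability. This field is stationary. With probability bounded away from zero, it equals a noiseless two-cluster signal.

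## 4 | CONCLUSION

More stations can replace more years under arbitrary stationary Gaussian dependence, provided that there are few clusters, their boundary is short and most stations have no trend. In the worst case the gain is logarithmic: consistent recovery is governed by $T\log n$. For collinear curves and boundaries of order $\sqrt n$, the critical value of $T\Delta^2\log n/\sigma^2$ is $4\pi^2$.

The work is theoretical, and we make no claim about numerical performance on networks with a few hundred stations. We have not determined the sharp threshold for non-collinear curves or the constant in the exponent of Theorem 1. We also do not know a polynomial-time estimator with the full guarantee of that theorem. Finally, the least favourable errors used here are anisotropic, so the limits under isotropy may differ.

## SUPPORTING INFORMATION

### S1 | Proof of Lemma 1

For a unit vector $\mathbf e$, the field $\langle\mathbf e,Z_v\rangle$ is stationary, and its spectral measure has mass at most $\tau^2$. Suppose that coefficients $c_u$ on a line have frequency response bounded by $A$, that is, $|\sum_uc_ue^{i\xi u}|\le A$ for $|\xi|\le\pi$. Then $\sum_uc_uZ_u$ has covariance at most $A^2\tau^2I_J$. Gaussian concentration gives

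$$P\Big(\Big\|\sum_uc_uZ_u\Big\|>A\tau(\sqrt J+t)\Big)\le e^{-t^2/2}.\tag{3}$$

When no reflection occurs, the response of $H_R$ has the modulus of

$$\sum_{m>0\text{ odd}}\Big(1-\frac m{2R}\Big)_+\frac4{\pi m}\sin\frac{m\xi}2 .$$

This is a Fejér mean of a square wave with values $\pm1$, so (3) holds with $A=1$.

Next let $a_d$ be nonincreasing with $0\le a_d\le1/d$, where $d$ runs over consecutive positive integers or half-integers. Then

$$\Big|\sum_{d\ge r}a_de^{i\xi d}\Big|\le\frac\pi{r|\xi|},\qquad\Big|\sum_da_d\sin\xi d\Big|\le C.\tag{4}$$

The first bound is Abel summation. The second follows by splitting the sum at $d=1/|\xi|$.

Now take $R=L/2$. By symmetry, we may assume $r=x-\frac12\le L/2$, so only the left reflection matters. Up to a factor of modulus one, the response is

$$\sum_{d>0}\phi_R(d)\big(e^{i\xi(r+d)}-e^{i\xi|r-d|}\big)=2ie^{i\xi r}\sum_{0<d<r}\phi_R(d)\sin\xi d+2i\sin(\xi r)\sum_{d>r}\phi_R(d)e^{i\xi d}.$$

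It is bounded by an absolute constant, by (4) and $|\sin\xi r|\le|\xi|r$. Apply (3) to the at most $3n$ functionals that define $\|Z\|_*$ and take a union bound. ∎

### S2 | Proof of Lemma 2

Put $B=\|h\|_*$. First consider one line, on which $k'$ edges cross the gap. We claim that one side of the gap contains at most $k'e^{CB/\delta}$ points of the line.

Let $\bar h$ be the piecewise linear interpolant of the reflected, $2L$-periodic sequence, and identify one period with the unit circle. Let $\Phi$ be analytic in the disc, with real part $\bar h$ on the circle and $\Phi(0)$ real. Since $\bar h$ is Lipschitz, $\Phi$ is continuous on the closed disc. At the boundary point with coordinate $z$,

$$\operatorname{Im}\Phi=\frac1{2L}\,\mathrm{p.v.}\!\int_{-L}^L\bar h(z-t)\cot\frac{\pi t}{2L}\,dt .$$

Suppose that $z$ lies on the edge $x$. The weight that this integral gives to $h(u)$ differs from $-\phi_{L/2}(u-x)$ by $O(|u-x|^{-2}+L^{-1})$. Both weights vanish for $|u-x|>L+2$. Hence

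$$|\operatorname{Im}\Phi|\le|H_{L/2}h(x)|+C\max|h|\le CB$$

on every edge of the line. The same bound holds on the reflected edges by symmetry.

Apply a real affine map to $\Phi$ so that the gap becomes $(0,\pi)$ and $\Phi(0)\le\pi/2$. The bound becomes $|\operatorname{Im}\Phi|\le CB/\delta$. Define

$$U(p+iq)=\begin{cases}0,&p\le0,\\ \sin p\cosh q-2p/\pi,&0\le p\le\pi,\\-2,&p\ge\pi.\end{cases}$$

This function is continuous, and it is harmonic off the lines $p=0$ and $p=\pi$. Across those lines, $\partial_pU$ increases by $\cosh q-2/\pi$ and $\cosh q+2/\pi$, respectively. Both increments are positive, so $U$ and $U\circ\Phi$ are subharmonic. Moreover $U(\Phi(0))\ge0$, because $\sin p\ge2p/\pi$ on $[0,\pi/2]$. The integral of $U\circ\Phi$ over one period is therefore nonnegative.

Let $m$ points of the line lie above the transformed gap. Then $U\circ\Phi=-2$ on a set of length at least $2m-k'$. It can be positive only on the $2k'$ crossing edges of the period, where it is at most $\cosh(CB/\delta)$. Thus

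$$0\le2k'\cosh(CB/\delta)-2(2m-k'),$$

which proves the claim.

Now let $f$ be the indicator of $\{h\ge a+\delta\}$, evaluated at a uniform station. Let $\varrho\le\frac12$ be the proportion of stations on the less populated side. The Efron–Stein inequality bounds the variance of $f$ by its mean variance within rows plus its mean variance within columns. The variance within a line is at most the minority proportion on that line. Hence

$$\frac\varrho2\le\operatorname{Var}f\le\frac1n\sum_{\text{lines}}k'e^{CB/\delta}\le\frac kn\,e^{CB/\delta}.\qquad∎$$

### S3 | Proof of Theorem 1

Work on the event $\|Z\|_*\le M$. The truth is then feasible in (2). Hence $h=\hat\theta-\theta$ has at most $2s$ jumps, at most $K^2$ values, and $\|h\|_*\le2M$. The same is true of $\Pi h$.

Take two values of $h$ at distance at least $t$, and project $h$ on the direction joining them. Between their projections lies an open interval of length $t/K^2$ containing no projected value. By Lemma 2, the less frequent of the two values occurs at most

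$$N(t)=4s\exp(CK^2M/t)$$

times. Comparing each value with the most frequent value $h_0$ gives

$$\#\{v:\|h_v-h_0\|\ge t\}\le K^2N(t).\tag{5}$$

The field $\Pi h$ vanishes on at least $n/3$ stations, so no value of $\Pi h$ is more than three times as frequent as zero. Comparing each value with zero gives

$$\#\{v:\|\Pi h_v\|\ge t\}\le3K^2N(t).\tag{6}$$

For part 1, remove the stations counted in (5) and (6) with $t=\Delta/2$. Any two remaining stations satisfy $\|h_u-h_v\|<\Delta$. Both fields are separated, so $\theta_u=\theta_v$ if and only if $\hat\theta_u=\hat\theta_v$. Likewise, $\Pi\theta_v=0$ if and only if $\Pi\hat\theta_v=0$. If $\Delta>4M$, then $\|h_v\|<\Delta/2$ everywhere and no removal is needed.

For part 2, take $t=2CK^2M/(\beta\log n)$, so that $N(t)\le4n^{1-\beta/2}$. By (6), the mean squared error is at most

$$t^2+48K^2M^2n^{-\beta/2}\le C_{K,\beta}M^2/\log^2n.\qquad∎$$

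### S4 | Proof of Theorem 3, part 1

The sharp constant requires that a group of nearby jumps produce as high a peak as a single jump.

**Lemma 3.** *Let $h:\mathbb Z\to\mathbb R$ have no value in $(-\delta/2,\delta/2)$. Suppose that it has at most $k\le R$ jumps, all in an interval of length $w$, and that it is negative to their left and positive to their right. Then at one of the jumps $x$,*

$$\pi H_Rh(x)\ge\delta\{\log(R/k)-1\}-\frac wR\max|h| .$$

*Proof.* Let $x_0<y_1<x_1<\dots<y_m<x_m$ be the sign changes of $h$, and put

$$F(z)=\frac{\prod_{j=1}^m(z-y_j)}{\prod_{j=0}^m(z-x_j)}=\sum_{j=0}^m\frac{\rho_j}{z-x_j}.$$

Interlacing gives $\rho_j>0$, and the behaviour at infinity gives $\sum_j\rho_j=1$. At each integer, $F$ has the sign of $h$.

Boole's (1857) identity states that, for $t>0$, each of $\{F>t\}$ and $\{F<-t\}$ consists of $m+1$ intervals of total length $1/t$. Hence $|F(u)|>t$ for at least $2/t-2k$ integers $u$.

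Let $G(u)=\pi\sum_j\rho_j\phi_R(u-x_j)$. Then $|G-F|\le1/R$. Where $|F|>1/R$, this gives $hG\ge\frac\delta2(|F|-1/R)$. Outside $[x_0,x_m]$ we always have $hG\ge0$. At the at most $w$ integers inside, $hG\ge-\max|h|/R$. Therefore

$$\pi\sum_j\rho_jH_Rh(x_j)=\sum_uh(u)G(u)\ge\frac\delta2\int_{1/R}^{1/k}\Big(\frac2t-2k\Big)dt-\frac wR\max|h| .$$

The left side is a weighted average over jumps, and the lemma follows. ∎

Put $\delta=\Delta$ in the collinear case and $\delta=\Delta/(K-1)$ otherwise. Since $\log n=2\ell$, the assumption on $\kappa$ says that, for some $\eta>0$ and all large $n$,

$$\delta\ell/\pi\ge(1+\eta)\tau\sqrt{2\ell}.\tag{7}$$

Let $k=\lfloor\ell^{1/8}\rfloor$. Every possible $R$ satisfies $\log R=(1-o(1))\ell$ and $RQ=o(L)$.

*Step 1: geometry.* A run is a maximal interval of a line on which $\theta$ is constant. Call a line *regular* if it has at most $k$ jumps and no run with length in $(R/Q,RQ]$.

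Only $s/k=o(L)$ lines have more than $k$ jumps. The intervals $(R/Q,RQ]$ are disjoint for different $i$. Each of the other lines is therefore irregular with probability at most $(k+1)/\lfloor\ell^{1/5}\rfloor=o(1)$.

On a regular line, call a run *long* if its length exceeds $RQ$. The jumps between two consecutive long runs form a *wall*, whose width is at most $w=kR/Q$. All other jumps lie within $w+1$ of an end of the line.

*Step 2: noise.* Condition on $R$ and fix a regular line. With probability $1-o(1)$, the following three statements hold.

- (a) For all $x\in[2R,L-2R]$, $\|H_RZ(x)\|\le\lambda$ and $\|Z_{x+1/2}-Z_{x-1/2}\|\le2\lambda$.
- (b) At every jump $x$ in a wall, $\|H_RZ(x)\|\le\tau(\sqrt J+\ell^{1/4})$.
- (c) The norms of the noise terms in $\hat\jmath(z)$, summed over all multiples $z$ of $R$ within $3R$ of a wall, total at most $\tau\ell^{-9/16}=o(\Delta)$.

Statements (a) and (b) follow from (3) and a union bound, with $A=1$ for $H_R$ and $A=2$ for the increments. For (c), the frequency response of $\hat\jmath(z)$ is $O(1/\log Q)$ by (4). The expected total is thus $O(k\tau\ell^{-3/4})=O(\tau\ell^{-5/8})$, and Markov's inequality applies. Call a regular line *good* if (a)–(c) hold.

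*Step 3: marks.* On a good line, (a) implies that every mark is within $R$ of a wall. Conversely, consider a wall whose two adjacent long runs have different values. We show that it is marked.

If one of its jumps has norm greater than $4\lambda$, the increment rule marks that jump. Otherwise, project $\theta$ on the direction of the net jump. Between the two end values lies an open interval of length $\delta$ containing no projected value. Subtract its midpoint, and continue the two long runs indefinitely. The resulting $h$ satisfies the assumptions of Lemma 3, with $\max|h|\le4k\lambda$. At some jump $x$ of the wall,

$$\|H_R\theta(x)\|\ge(1-o(1))\,\delta\ell/\pi-4k^2\lambda/Q .$$

By (7) and (b), $x$ is marked for large $n$.

The marks of one wall span at most $3R$, and marks of different walls are more than $3R$ apart. Each marked wall thus yields exactly one $z$, and the whole wall is within $3R$ of it. The points $z\pm d$ lie in the two adjacent long runs, so $\hat\jmath(z)$ is the net jump plus noise. By (c), $\psi-\theta$ is constant along the line up to $o(\Delta)$, except at the $O(kR)=o(L)$ points within $3R$ of a jump.

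*Step 4: assembly.* Take a uniform station $(u,u')$. With probability $1-o(1)$, row $u'$ and column $u_0$ are good, $u$ and $u_0$ are not exceptional in that row, and $u'$ is not exceptional in that column. By Markov's inequality, there is a sequence $\gamma_n\to0$ such that, with probability tending to one,

$$\|\tilde\theta_v-\theta_v-h_0\|=o(\Delta)$$

for one common vector $h_0$ and all but $\gamma_nn$ stations. Call these stations accurate.

While at least $\sqrt{\gamma_n}\,n$ stations are unassigned, the station drawn in Step 5 of the algorithm is accurate with probability at least $1-\sqrt{\gamma_n}$. In that case, the accurate stations it collects are exactly those of its true cluster. The $K$ rounds therefore misassign $o(n)$ stations with probability tending to one.

More than half of all stations are both accurate and trend-free. The median in Step 6 is consequently $\Pi h_0+o(\Delta)$, and every accurate station receives the correct trend label. All the bounds above are uniform in $\theta$ and in the covariance. ∎

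### S5 | Proof of Theorem 3, part 2

Fix a unit vector $\mathbf e\in\Pi\mathcal B$. All the lower bounds use the following errors.

**Lemma 4.** *Let $a(v)=\sum_\xi\hat a(\xi)e^{i\xi\cdot v}$ be a nonzero real periodic function on $\mathbb Z^2$, and put $A=\sum_\xi|\hat a(\xi)|$. Let the errors be Gaussian and independent over time, with spatial covariance*

$$\sigma^2A^{-1}\sum_\xi|\hat a(\xi)|\cos\{\xi\cdot(v-v')\}.$$

*Suppose that a full period is observed. Let $P_x$ be its law under the mean $\Delta a(\cdot-x)\mathbf e$, and $P_\varnothing$ its law under mean zero. Then $dP_x/dP_\varnothing=\exp(X_x-\frac12EX_x^2)$, where under $P_\varnothing$ the process $X$ is centred Gaussian with*

$$EX_xX_{x'}=\frac{\Delta^2A}{\tau^2}\sum_\xi|\hat a(\xi)|\cos\{\xi\cdot(x-x')\}.$$

*Proof.* The components orthogonal to $\mathbf e$ are independent of the component along $\mathbf e$ and carry no signal. The latter has spectral mass $\tau^2|\hat a(\xi)|/A$ at $\xi$. The Cameron–Martin inner product of two means $f_1,f_2$ is therefore

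$$\frac A{\tau^2}\sum_{\hat a(\xi)\ne0}\frac{\hat f_1(\xi)\overline{\hat f_2(\xi)}}{|\hat a(\xi)|}.$$

Substituting the two translates gives the result. ∎

These errors satisfy (C1). The data on $V$ are a function of a full period, so lower bounds for the full period apply to $V$.

Let $a$ depend only on the first coordinate $u$, have period $2L$, and equal $1$ on $\{1,\dots,L\}$ and $0$ on $\{1-L,\dots,0\}$. For integers $x\in[2L/3,4L/5]$, the field

$$\theta^x=\Delta a(u-x)\mathbf e=\Delta1\{u>x\}\mathbf e$$

belongs to $\mathcal F(2,\sqrt n,\Delta)$ and has at least $n/5$ trending stations.

Apart from $\hat a(0)=\frac12$, the nonzero coefficients are at $\xi=\pi j/L$ with $j$ odd and $-L<j\le L$. Their moduli are

$$\{2L\sin(\pi|j|/2L)\}^{-1}=(\pi|j|)^{-1}+O(1/L).$$

Hence $A=\ell/\pi+O(1)$. For $1\le d\le L/2$, split the cosine sum at $|j|=L/d$ and apply Abel summation to the tail. This gives

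$$\sum_\xi|\hat a(\xi)|\cos\xi d\le\frac1\pi\log\frac L{1+d}+C,$$

which also holds at $d=0$. Now $\Delta^2A/(\pi\tau^2)=(1+o(1))\kappa/(2\pi^2)$. So there is a constant $\gamma^2<2$ such that, for large $n$,

$$EX_xX_{x'}\le\gamma^2\log\frac L{1+|x-x'|}+C.\tag{8}$$

Choose $p\in(1,2]$ and an integer $q\ge3$ with $q^{\gamma^2p/2}<q-1$. Let $r$ be the largest integer with $q^r\le L/8$. Put the uniform prior on the points

$$x=\lceil2L/3\rceil+\sum_{i=1}^r\omega_iq^{r-i},\qquad\omega\in\{0,\dots,q-2\}^r .$$

If two digit strings have a longest common prefix of length $j$, then $1+|x-x'|\ge q^{r-j-2}$. Hence (8) is at most $j\gamma^2\log q+C_q$. This is the covariance of

$$X'_\omega=G_0+\sum_{i=1}^rG_{\omega_1\dots\omega_i},$$

where all terms are independent, $G_0\sim N(0,C_q)$, and the others are $N(0,\gamma^2\log q)$.

Kahane's (1985) convexity inequality states that the $p$th moment of a nonnegatively weighted sum of the variables $\exp(X_x-\frac12EX_x^2)$ does not decrease when the centred Gaussian vector $X$ is replaced by one with entrywise larger covariance. Let $\bar P$ be the mixture of the $P_x$ under the prior. Then

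$$E_\varnothing(d\bar P/dP_\varnothing)^p\le C\,EW_r^p,$$

where $W_r$ is the average of the normalized exponentials of $X'-G_0$.

For independent nonnegative $V_i$ and $1<p\le2$,

$$E\Big(\sum_iV_i\Big)^p\le\sum_iEV_i^p+\Big(\sum_iEV_i\Big)^p.$$

To see this, write the left side as $\sum_iE\{V_i(\sum_jV_j)^{p-1}\}$ and use subadditivity and concavity of $t^{p-1}$. Splitting $W_r$ according to the first digit gives

$$EW_r^p\le1+\Big(\frac{q^{\gamma^2p/2}}{q-1}\Big)^{p-1}EW_{r-1}^p .$$

The coefficient is less than one, so these moments are bounded. By Hölder's inequality, every event $\mathcal E$ satisfies

$$\bar P(\mathcal E)\le C\,P_\varnothing(\mathcal E)^{1-1/p}.\tag{9}$$

Let $\mathcal E$ be the event that more than $n/10$ stations are declared trending. Then $\mathrm{Err}\ge n/10$ on $\mathcal E$ when $\theta=0$, and on its complement when $\theta=\theta^x$. By (9), either $P_\varnothing(\mathcal E)\ge c$ or $\bar P(\mathcal E)\le\frac12$. ∎

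### S6 | Proof of Theorem 2

*Part 1.* Let $\nu=\lceil8n/s\rceil$, so that $8n^\beta\le\nu\le L$. For a small $c_1\le\beta/2$, put

$$w=\lfloor n^{c_1/\sqrt\kappa}\rfloor,\qquad m=\lfloor\nu/w\rfloor\ge n^{\beta/2}.$$

Let $a(u,u')=a_1(u)a_2(u')$, where $a_1$ is the $\nu$-periodic indicator of $\{1,\dots,w\}$ and $a_2$ is the $L$-periodic indicator of $\{2,\dots,L-1\}$. Consider

$$\theta^j(u,u')=\Delta\big[1\{u'=1\}+a(u-jw,u')\big]\mathbf e,\qquad0\le j<m .$$

The trending cluster is connected through the bottom row, and its complement is connected through the top row. There are at most $4n/\nu+L\le s$ jumps and at most $L+2wn/\nu\le n/3$ trending stations. Thus $\theta^j\in\mathcal F(2,s,\Delta)$.

Two of these fields differ in at least $2w\lfloor L/\nu\rfloor(L-2)\ge ws/32$ trend labels. An estimate with $\mathrm{Err}<ws/64$ therefore identifies $j$.

The signal in the bottom row is common to all hypotheses and can be subtracted. The Fourier coefficients of $a_2$ have absolute sum at most $3$, since $a_2$ is a constant minus two periodic point masses. The coefficient of $a_1$ at frequency $2\pi l/\nu$ is at most $\min\{w/\nu,\,1/(2|l|)\}$ in modulus, for $|l|\le\nu/2$. Hence $A\le C(1+\log w)$.

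With the errors of Lemma 4, the Kullback–Leibler divergence of each hypothesis from $P_\varnothing$ is

$$\frac{\Delta^2A^2}{2\tau^2}\le C\Big(\frac\kappa{\log n}+c_1^2\log n\Big)\le\frac14\log m,$$

provided that $c$ and $c_1$ are small enough. By Fano's inequality, $j$ is misidentified with probability at least $\frac12$ under some hypothesis. Finally, $w\ge\frac12n^{c_1/\sqrt\kappa}$.

*Part 2.* Use the square-wave errors of Section S5. First take $\theta=1\{u>\lceil2L/3\rceil\}f$, with $f\in\Pi\mathcal B$ unknown. Lemma 4, applied in each coordinate, shows that the full-period experiment is equivalent to observing $N(f,\tau^2A^{-2}I)$ in dimension at least $J/2$. In this Gaussian shift model, every estimator has squared error at least $cJ\tau^2/A^2$ with probability at least $\frac12$, for some $f$. The trending region contains at least $n/4$ stations. Averaging any estimated field over it gives the lower bound $cJ\tau^2/\log^2n$.

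Next apply (9) with $\Delta^2=\tau^2/\log n$, so that $\kappa=1$. A mean squared error below $\Delta^2/20$ would distinguish $0$ from every $\theta^x$. The error is therefore at least $\tau^2/(20\log n)$ with probability at least $c$ under some hypothesis. The larger of the two bounds is at least half their sum. ∎

### S7 | Proof of Corollary 1

Divide the square into $L^2$ equal cells, now with $L=\lfloor\sqrt n/\log n\rfloor$. With probability tending to one, every cell contains between $1$ and $C\log^2n$ stations. Keep the station of lowest index in each cell. Given the cell memberships, the retained positions $p_u$ are independent and uniform in their cells. Only $O(L)$ cells meet the boundary curves, so the retained means form a field in $\mathcal F(K,O(L),\Delta)$ on the grid of cells.

Consider a Hilbert functional $\sum_uc_uZ(p_u)$ at an edge $x$. Its coefficients satisfy $|c_u|\le C/|u-x|$. For a fixed frequency $\xi\in\mathbb R^2$, the expectation of $\sum_uc_ue^{i\xi\cdot p_u}$ is a characteristic function times the grid response. It is therefore bounded, by Section S1.

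In the centred sum, the terms with $|u-x|\le\log n$ contribute $O(\log\log n)$. Let $D(\xi)$ be the sum of the remaining centred terms. Their squared coefficients total $O(1/\log n)$, so Hoeffding's inequality gives

$$E\exp\{c|D(\xi)|^2\log n\}\le2 .$$

By Jensen's inequality, the same bound holds with $|D(\xi)|^2$ replaced by its average under the normalized spectral measure of any coordinate of $Z$. That average is thus $O(1)$ with probability at least $1-2n^{-2}$.

A union bound shows that, with probability tending to one, every coordinate of every functional has conditional variance $O\{\tau^2(\log\log n)^2\}$. Hence $\|Z\|_*\le CM\log\log n$ with probability tending to one.

Use this radius in (2). The deterministic argument of Section S3 gives at most

$$CL\exp\{C\sqrt{\log n}\,\log\log n\}=n^{1/2+o(1)}$$

wrong cells. Give every station the labels of its cell. The wrong cells and the $O(L)$ boundary cells together contain at most $n^{1/2+o(1)}$ stations. ∎
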